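# Identifying Nonlinear Causal Models and Their Abstractions with Any Number of Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden variables and aggregation affect a causal model in the same way: the data have fewer coordinates than the noise that produced them. For linear models, non-Gaussian noise still identifies the map from noise to data. We prove a counterpart for arbitrary real-analytic maps. The noise terms are bounded, and their densities have sufficiently many power singularities with rationally independent exponents. For a fixed network architecture, finite Beta mixtures with enough components and almost any shapes qualify. A single observational distribution, even that of one scalar, then determines the number of noise terms and, on an open box, the whole reduced form, up to reordering and reparametrizing the noise terms. Under two non-degeneracy conditions, it determines the reduced form globally, together with every noise distribution. For nonlinear, non-additive causal models with any number of hidden variables, this identifies all ancestral relations between observed variables, and all counterfactuals up to an explicit finite ambiguity. It also identifies nonlinear abstraction functions without paired samples.

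## 1 Introduction

A causal abstraction describes a detailed causal model through a few aggregate variables (Beckers and Halpern, 2019). Massidda et al. (2024) characterized abstractions between linear models and showed how to learn them from observational data. Their method needs linear mechanisms and abstraction functions, no hidden confounders, and paired samples of the two levels. They leave the removal of the first two assumptions to future work.

Both assumptions lead to the same question. The data have the form $X=F(E)$, where $E$ has independent coordinates. Hiding or aggregating variables makes $F$ non-invertible. Does the law of $X$ determine $F$?

For linear $F$ and non-Gaussian noise, it does (Kagan et al., 1973; Eriksson and Koivunen, 2004), and linear causal discovery with hidden variables rests on this theorem (Hoyer et al., 2008; Salehkaleybar et al., 2020). For nonlinear $F$, the answer is negative in general, even when $F$ is invertible (Hyvärinen and Pajunen, 1999). To our knowledge, the positive results that allow general nonlinear maps and use a single distribution all require some form of invertibility.

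We give a positive answer that places no bound on the number of noise terms relative to the number of observed variables. Our contributions are the following.

1. We identify the number of noise terms and the local form of any analytic map $F$ (Theorem 1). Under two non-degeneracy conditions, we identify $F$ globally, together with all noise distributions (Theorem 2).
2. For finite mixtures, we obtain identifiability at almost every noise parameter, against competitors whose parameters need not be generic (Theorem 3).
3. For causal models with hidden variables, we identify the ancestral relations (Corollary 1) and all counterfactuals up to a finite ambiguity (Corollary 2).
4. We identify nonlinear abstraction functions from unpaired data (Theorem 4), and the abstract causal order from abstract data alone (Corollary 3).

Our condition on the noise is stronger than non-Gaussianity. It is dense among bounded noise laws, but not open. The results concern identifiability and consistency. We prove no convergence rate and give no efficient algorithm.

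## 2 Background

A map is *analytic* on a closed box if it extends real-analytically to a neighborhood of the box. It *depends on* a coordinate if the corresponding partial derivative is not identically zero.

An *analytic Structural Causal Model* (SCM) consists of a directed acyclic graph and equations
$$X_j=f_j(X_{\mathrm{Pa}(j)},E_j),\qquad j=1,\dots,d.$$
The noise terms $E_j\in[0,1]$ are independent. Each $f_j$ is analytic on $\mathbb R^{\mathrm{Pa}(j)}\times[0,1]$, with $\partial f_j/\partial e_j\ne0$ everywhere. We observe the variables in a set $O$ and delete those with no observed descendant. Every variable counts as its own ancestor and descendant.

The *reduced form* $F:[0,1]^d\to\mathbb R^O$ maps the noise to the observed variables. We exclude cancelling paths: $F_j$ depends on $e_l$ exactly when $X_l$ is an ancestor of $X_j$. Section 3 does not use this assumption.

For $V\subseteq O$, the *response* $R_V(x,e)$ is the value of the observed variables under the intervention $X_V\gets x$. The *counterfactual law* is the joint law of all the $R_V(x,E)$. It includes every interventional distribution on $O$.

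An *abstraction function* is an analytic map $\tau:\mathbb R^O\to\mathbb R^b$. An abstract SCM $\mathcal H$ on $Y=\tau(X_O)$ has *blocks* $\Pi(Y_1),\dots,\Pi(Y_b)$ if $\tau\circ F=\mathcal H\circ\gamma$, where the abstract noise $\gamma_j$ is a function of the concrete noise terms in $\Pi(Y_j)$, and the blocks are non-empty and disjoint. Massidda et al. (2024) derive this structure for causally sufficient linear abstractions.

A *tame family* is a finite union of parametrized families of analytic maps on cubes, each definable in the structure $\mathbb R_{\mathrm{an},\exp}$. The following families are tame:

- polynomials of bounded degree;
- networks of a fixed architecture with tanh, sigmoid or softplus activations and unrestricted weights;
- any finite set of analytic maps.

We use the analytic cell decomposition theorem of van den Dries and Miller (1994). Every definable set is a finite union of analytic cells, and the fibers of these cells over a parameter are again analytic cells. A cell with empty interior has a coordinate that is a function of the preceding ones. In the plane, such a cell is a point, a vertical segment, or the graph of an analytic function on an open interval.

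## 3 Theory of Nonlinear Identifiability

We first define the noise class (Section 3.1). We then show how singularities of the noise appear in the observed distribution (Section 3.2), and use them to compare two models (Section 3.3). Finally, we treat finite mixtures (Section 3.4).

### 3.1 Knotted Noise

**Definition 1 (Knotted Density).** Let $p$ be a continuous density on $[0,1]$ that is positive on $(0,1)$. It is *knotted* if there is a possibly empty set of *knots* $s\in(0,1)$, each with an exponent $\alpha(s)>1$, a side $\sigma(s)\in\{\pm1\}$ and an amplitude $A(s)\ne0$, such that for every integer $r$:

- every point that is not a knot has a neighborhood in $[0,1]$ on which $p$ is $C^r$;
- every knot $s$ has a neighborhood on which
$$p(u)=b(u)+a(u)\,\big(\sigma(s)(u-s)\big)_+^{\alpha(s)-1},\qquad a,b\in C^r,\quad a(s)=A(s).\tag{1}$$

The neighborhoods may depend on $r$, so the knots can be infinite in number and even dense.

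**Definition 2 (Model).** A *model* $(F,p)$ consists of an analytic map $F:[0,1]^d\to\mathbb R^n$ that depends on every coordinate, and knotted densities $p_1,\dots,p_d$. Its *law* is that of $X=F(E)$, where the $E_i\sim p_i$ are independent. The model is *non-resonant* if $1$ and the exponents of all knots of all the $p_i$ are linearly independent over $\mathbb Q$.

The proofs attach a finite constant $K_0(\mathfrak F)$ to every tame family $\mathfrak F$. A model is *rich* for $\mathfrak F$ if every $p_i$ has at least $K_0(\mathfrak F)$ knots. Any two analytic maps form a tame family. Hence, **with infinitely many knots per noise term, our results hold for all analytic maps**.

**Example 1 (Admissible Noise).** Mix a smooth positive density with $K$ Beta densities that have shapes above $1$ and are rescaled to intervals with distinct endpoints in $(0,1)$. The mixture has $2K$ knots, and their exponents are the shapes. Non-resonance holds for Lebesgue-almost every choice of shapes.

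For infinitely many knots, start from a smooth positive density $q$ and take
$$p(u)\propto q(u)+\sum_{k\ge1}c_k(u-s_k)_+^{\alpha_k-1}.$$
Here the $s_k$ are distinct, $c_k>0$, and $\sum_kc_k k^m<\infty$ for all $m$. If the $\alpha_k$ are drawn independently and uniformly from $[r+k+1,r+k+2]$, non-resonance holds almost surely. For small $c_k$, the density $p$ is as close to $q$ in $C^r$ as we wish.

**Example 2 (Noise without Knots).** Let $E_1$ have density $2(1-u)$ and let $E_2$ be uniform. Then $X=(E_1,(1-E_1)E_2)$ is uniform on a triangle, and exchanging the two coordinates of $X$ preserves its law. Without knots, we cannot even tell which variable depends on both noise terms.

### 3.2 Reading Knots from the Observed Distribution

A *probe* is a pair $(\chi,g)$, where $\chi$ is a smooth compactly supported function on $\mathbb R^n$ and $g$ is real-analytic near $\operatorname{supp}\chi$. For a smooth weight $\rho$ on the noise space and $\operatorname{Re}z<0$, define
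$$\zeta_\rho(z)=\int_1^\infty\lambda^{z-1}\,\mathbb E\big[\rho(E)\chi(X)e^{\mathrm i\lambda g(X)}\big]\,d\lambda .$$
The function $\zeta=\zeta_1$ depends only on the law of $X$ and the probe. By a *pole* we always mean a pole with positive real part.

For a point $e$ of the cube, let $\Lambda(e)$ be the rational span of $1$ and of the exponents $\alpha_i(e_i)$ of those coordinates $e_i$ that are knots of $p_i$. The first lemma allows $F$ to have arbitrarily degenerate critical points.

**Lemma 1 (Location of Poles).** *For every model, $\zeta_\rho$ extends meromorphically to $\mathbb C$. Each pole belongs to $\Lambda(e)$ for some $e\in\operatorname{supp}\rho$ with $F(e)\in\operatorname{supp}\chi$ and $g(F(e))=0$.*

*Proof.* See Appendix B.1.

A *vertex* is a point $s$ whose coordinates are all knots. An *edge* through $s$ is obtained by freeing one coordinate. In a non-resonant model, a rational combination of $1$ and the exponents has unique coefficients. We say that it *carries* $s_J$ if the coefficient of $\alpha_j(s_j)$ is nonzero for every $j\in J$. By Lemma 1, a pole that carries $s_J$ must come from a point with $e_J=s_J$. The exponents therefore act as labels that survive integration over the fibers of $F$.

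**Lemma 2 (Regular Faces).** *Let $s$ be a vertex of a non-resonant model. Let $J\neq\emptyset$ contain all indices, or all but one index $i$, and let $S=\{e:e_J=s_J\}$. Put $f=g\circ F$. Suppose that $f=0$ and $\partial_jf\ne0$ for all $j\in J$, on a neighborhood in $S$ of $S\cap F^{-1}(\operatorname{supp}\chi)$.*

*Write $\alpha_j,\sigma_j,A_j$ for the data of the knot $s_j$, and let $t=\sum_{j\in J}\alpha_j$. Then every pole of $\zeta$ that carries $s_J$ lies in $t+\{0,1,2,\dots\}$, and*
$$\lim_{z\to t}(t-z)\zeta(z)=\prod_{j\in J}A_j\Gamma(\alpha_j)\int_S\chi(F)\prod_{j\in J}(-\mathrm i\sigma_j\partial_jf)^{-\alpha_j}\,d\mu .\tag{2}$$
*Here $\mu$ is the unit mass if $S$ is a vertex, and $d\mu=p_i(e_i)\,de_i$ if $S$ is an edge.*

*Proof.* See Appendix B.2.

We apply Lemma 2 to two kinds of probes.

**Vertex probes.** Suppose $\theta\cdot\partial_iF(s)\ne0$ for all $i$. Take $g(x)=\theta\cdot(x-F(s))$, and $\chi=1$ on the images of the models under comparison. Then (2) is nonzero, so $t(s)=\sum_i\alpha_i(s_i)$ is a pole.

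**Edge probes.** Suppose that $F$ embeds the edge through $s$ in direction $i$, with image $C$. Suppose also that $\partial_iF$ and $\partial_jF$ are linearly independent at $s$ for every $j\ne i$. By analyticity, this independence holds at all but finitely many points of the edge. Let $x_0$ be the image of such an interior point.

In analytic coordinates near $x_0$ that make $C$ an axis, let $g$ be a generic linear form in the other coordinates. Then $g$ vanishes on $C$, and $\partial_j(g\circ F)\ne0$ for $j\ne i$. Take $\chi\ge0$ with small support and $\chi(x_0)>0$. The integrand in (2) then has constant argument, so $\sum_{j\ne i}\alpha_j(s_j)$ is a pole.

### 3.3 Uniqueness of the Reduced Form

A *$K$-grid* is a product of sets that have $K$ elements each. The next standard fact lets us avoid degenerate points uniformly over a tame family.

**Lemma 3 (Grid Counting).** *For every definable family of subsets of $\mathbb R^d$ there is $N$ with the following property. A member with empty interior contains at most $NK^{d-1}$ points of any $K$-grid. If $K>NK_1^d$, it is disjoint from some $K_1$-subgrid.*

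*Proof.* See Appendix B.3.

Two models with the same law have the same poles. Comparing the two ways of expanding these poles forces the knots to match coordinate by coordinate. Primes refer to the second model.

**Lemma 4 (Knot Matching).** *Let $(F,p)$ and $(F',p')$ be non-resonant models with the same law, and let $\theta_1,\dots,\theta_n$ be a basis of $\mathbb R^n$. Let $G=\prod_i G_i$ be a $K$-grid of vertices of $(F,p)$, with $K\ge4d'+2$, on which every $\theta_h\cdot\partial_iF$ is nonzero. Then $d\le d'$.*

*Suppose $d=d'$. After permuting the coordinates of $F'$, there are sets $G_i^*\subset G_i$ of size $K-1$ and injections $\pi_i$ from $G_i^*$ to the knots of $p_i'$ with the following property. For every $s\in\prod_i G_i^*$, we have $F(s)=F'(\pi(s))$, and $t(s)$ carries $\pi(s)$.*

*Proof.* See Appendix B.4.

Our first main result makes no assumption on the rank or the critical points of the maps, and it allows $n=1$.

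**Theorem 1 (Local Identifiability).** *Let $\mathfrak F$ be a tame family. Let $(F,p)$ and $(F',p')$ be non-resonant models with $F,F'\in\mathfrak F$ and the same law, and let $(F,p)$ be rich. Then $d\le d'$, with equality if $(F',p')$ is also rich.*

*If $d=d'$, then after permuting the coordinates of $F'$ there are open intervals $B_i$ and non-constant analytic maps $\varphi_i:B_i\to[0,1]$ such that*
$$F(e)=F'\big(\varphi_1(e_1),\dots,\varphi_d(e_d)\big)\qquad\text{for all }e\in B_1\times\dots\times B_d.\tag{3}$$
*In particular, $F_j$ depends on $e_i$ if and only if $F_j'$ depends on $e_i'$.*

*Proof.* See Appendix B.5.

To recover the noise distributions, we need the noise terms to act in different directions and without folding.

**Definition 3 (Non-Degeneracy).** A map $F$ is *separated* if, for all $i\ne j$, the vectors $\partial_iF$ and $\partial_jF$ are linearly independent at some point. It is *embedded* if, for every $i$ and almost every $e_{-i}$, the curve $u\mapsto F(u,e_{-i})$ is injective on $[0,1]$ and has nowhere zero velocity.

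Separation is the usual condition of overcomplete linear ICA. A map is embedded, for instance, if each noise term has a nowhere vanishing effect on some observed variable. Both conditions hold automatically for an SCM without hidden variables.

**Theorem 2 (Global Identifiability).** *In Theorem 1, suppose that $d=d'\ge2$, that $F$ is separated, and that $F$ and $F'$ are embedded. Then each $\varphi_i$ extends to an analytic diffeomorphism of $[0,1]$, Equation (3) holds on the whole cube, and $\varphi_i(E_i)$ has density $p_i'$.*

*Proof.* See Appendix B.6.

We call two models *equivalent* if they are related as in Theorem 2. Reordering and reparametrizing the noise terms never changes the law, so no finer conclusion is possible.

### 3.4 Finite Mixtures

A fitting procedure cannot be asked to keep its exponents rationally independent. In a parametric family, it does not have to.

**Theorem 3 (Arbitrary Competitors).** *Let $(F,p)$ be non-resonant and rich, with $F\in\mathfrak F$ separated and embedded, $d\ge2$, and $M<\infty$ knots in total. Suppose that no $\partial_iF$ vanishes at a vertex. Then every model $(F',p')$ with the same law and at most $M$ knots is non-resonant. If moreover $d'\le d$ and $F'\in\mathfrak F$ is embedded, the two models are equivalent.*

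*Proof.* See Appendix B.7.

Fix a separated, embedded $F\in\mathfrak F$, and use the Beta mixtures of Example 1 with $2K\ge K_0(\mathfrak F)$. The hypotheses on $(F,p)$ then hold for Lebesgue-almost every choice of endpoints and shapes.

Consistency follows in the usual way. Take a compact parameter set that contains the truth, on which the law varies weakly continuously, and whose members have $d$ noise terms, at most $M$ knots and an embedded map in $\mathfrak F$. Minimize a metric for weak convergence between the model and the empirical law. Almost surely, every limit point of the minimizers has the true law. By Theorem 3, it is equivalent to the truth.

## 4 Causal Discovery and Abstraction

In this section, every model is non-resonant and rich for a tame family that contains the maps being compared. With infinitely many knots, this covers all analytic mechanisms and abstraction functions.

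### 4.1 Hidden Variables

**Corollary 1 (Ancestral Relations).** *Two analytic SCMs with the same observational law have the same ancestral relations on $O$. There is also a bijection between their variables that preserves the set of observed descendants. In particular, they have the same number of hidden variables.*

*Proof.* See Appendix B.8.

The reduced form does not record which noise term belongs to which observed variable. For causal effects on $O$, this is the only remaining ambiguity.

**Corollary 2 (Counterfactuals).** *Consider an analytic SCM with $|O|\ge2$ whose reduced form is separated and embedded. For $j\in O$, let $m_j$ be the number of hidden variables that have the same observed descendants as $X_j$. The SCMs with an embedded reduced form and the same observational law produce at most*
$$\prod_{j\in O}(1+m_j)$$
*different counterfactual laws. If every $m_j$ is zero, the counterfactual law is identified.*

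*Proof.* See Appendix B.9.

**Example 3 (Confounded Effects).** Let a hidden $U$ confound $X\to Y$. Suppose that $U$ has a further observed child $W$, with no other parents or children, and that $\partial W/\partial U$ never vanishes. Then the reduced form is separated and embedded, and every $m_j$ is zero. The effect of $X$ on $Y$ is identified, although no mechanism needs to be linear or additive.

Without $W$, the bound is $2$, and it is attained for every admissible noise. Take $X=E_1+U$ and $Y=aX+bU+E_2$, with $a$, $b$ and $a+b$ nonzero. Then also $Y=(a+b)X-bE_1+E_2$. Exchanging the roles of $U$ and $E_1$ changes the effect from $a$ to $a+b$.

### 4.2 Abstractions

Massidda et al. (2024) estimate the abstraction function by regression on paired samples. For our noise class, the pairing is not needed for identification, and neither is the joint law of the abstract variables.

**Theorem 4 (Unpaired Abstraction).** *Let $X=F(E)$, and let $\tau,\tau':\mathbb R^n\to\mathbb R^b$ be analytic. If $\tau_j(X)$ and $\tau_j'(X)$ have the same law for each $j$, then $\tau\circ F=\tau'\circ F$. If $F$ is the reduced form of an analytic SCM, then $\tau=\tau'$.*

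*Proof.* See Appendix B.10.

Thus the concrete law and the one-dimensional abstract laws determine $\tau$. When Corollary 2 identifies the concrete counterfactuals, it then also identifies the law of the abstract variables under every intervention on $O$.

Abstract data are informative even when no concrete variable is observed.

**Corollary 3 (Abstract Order and Block Sizes).** *Consider abstract SCMs with blocks in which each $Y_j$ depends on exactly the noise terms in the blocks of its abstract ancestors. Within this class, the law of $Y$ determines the abstract ancestral relations and the size of every block.*

*Proof.* See Appendix B.11.

## 5 Related Works

For linear maps, Kagan et al. (1973) and Eriksson and Koivunen (2004) identify the mixing columns from non-Gaussian sources. Hoyer et al. (2008) and Salehkaleybar et al. (2020) use this to extend LiNGAM (Shimizu et al., 2006) to hidden variables, and Dai et al. (2026) characterize equivalence with hidden variables and cycles. The step from the reduced form to Corollaries 1 and 2, including the exchange in Example 3, follows the linear arguments of Hoyer et al. and Salehkaleybar et al. Our theorems do not contain the linear ones, since they ask more of the noise.

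Nonlinear ICA is usually made identifiable by auxiliary variables (Khemakhem et al., 2020) or by restricting the map (Buchholz et al., 2022). Kivva et al. (2022) combine Gaussian mixtures with piecewise affine maps under a weak injectivity condition. Janzing et al. (2009) study a nonlinear confounder under additive noise.

The closest works are Barin-Pacela et al. (2024), who use discontinuities of the latent density, and Manring and Huang (2026), who combine kinks of Laplace-like densities with analytic mixing. The contrast between a singular density and a regular map is their idea. We apply it to maps with positive-dimensional fibers, along which singularities are integrated and superposed. The new ingredients are the use of exponents as labels, the matching argument of Lemma 4, and the recovery of the densities along edges.

In causal abstraction, Massidda et al. (2026) learn extensions of partially specified linear abstractions, and Saulus et al. (2026) learn abstractions from low-rank structure. Fan and Zhang (2026) characterize when nonlinear abstractions are constructive. Sturma et al. (2023) align unpaired linear domains through their source distributions, an idea related to Theorem 4.

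The analytic tools are classical. Lemma 1 follows the continuation of complex powers by Bernstein and Gelfand (1969) and Atiyah (1970). Lemma 2 is a multivariate form of the endpoint expansion of Erdélyi (1956).

## 6 Conclusion

We showed that neither nonlinearity nor a loss of dimension prevents the identification of a causal model from one observational distribution. For non-resonant noise with enough knots, the distribution determines the analytic reduced form locally. For separated and embedded models, it determines the entire reduced form and all noise distributions. This yields ancestral relations and counterfactuals under hidden confounding, and abstraction functions without paired data.

Several questions remain open. We do not give an explicit value of $K_0$, and we do not treat unbounded noise or piecewise analytic mechanisms. The proofs use fine features of the distribution, so estimation may require very large samples. Convergence rates and practical estimators are the natural next step.

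## Appendix

## A Glossary

| Notation | Meaning |
|---|---|
| $d$, $n$ | Numbers of noise terms and of observed variables |
| $(F,p)$ | Reduced form and noise densities |
| $\alpha,\sigma,A$ | Exponent, side and amplitude of a knot |
| $t(s)$ | Sum of the exponents at the vertex $s$ |
| $\Lambda(e)$ | Rational span of $1$ and the exponents at $e$ |
| $(\chi,g)$, $\zeta$ | A probe and its transform |
| $\mathfrak F$, $K_0(\mathfrak F)$ | A tame family and the number of knots that it requires |

## B Proofs

### B.1 Lemma 1 (Location of Poles)

We use simultaneous resolution of singularities (Hironaka, 1964; Atiyah, 1970; Watanabe, 2009, Chapter 2). Take finitely many analytic functions near a point of $\mathbb R^d$, none identically zero. There are a neighborhood $U$ of the point and a proper analytic map $\varpi$ from a $d$-dimensional manifold onto $U$ that is a diffeomorphism outside null sets. In suitable local coordinates, the Jacobian of $\varpi$ and the pullback of each function are monomials times nowhere vanishing analytic functions.

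Put $f=g\circ F$. For real $w$ and $-1<\operatorname{Re}z<0$,
$$\int_1^\infty\lambda^{z-1}e^{\mathrm i\lambda w}d\lambda=\Gamma(z)(-\mathrm iw)^{-z}-\int_0^1\lambda^{z-1}(e^{\mathrm i\lambda w}-1)\,d\lambda-\frac1z,$$
with the convention $0^{-z}=0$. The integral on the right is holomorphic for $\operatorname{Re}z>-1$. It therefore suffices to prove the lemma for
$$Z(z)=\mathbb E\big[\rho(E)\,\chi(F(E))\,(-\mathrm if(E))^{-z}\big].$$

Fix $T>0$ and a point $e^0$ of the cube in $\operatorname{supp}\rho$. We study the contribution to $Z$ of a smooth cutoff near $e^0$. It is entire if $F(e^0)\notin\operatorname{supp}\chi$, if $f(e^0)\ne0$, or if $f$ vanishes identically near $e^0$.

In the remaining case, resolve $f$ and the $d$ functions $e_i-e_i^0$. Cover the preimage of a compact neighborhood of $e^0$ by finitely many connected charts. Let $N$ bound the exponents of the monomials of $f\circ\varpi$ in these charts. Choose an integer $m>NT$, and put $r=dm$. Only now shrink the neighborhood of $e^0$, so that each $p_i$ is $C^r$ on it or has the form (1) with $C^r$ coefficients.

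Expand the product of the $p_i$, pull back by $\varpi$, and split the integral over charts and orthants. The signs of $f$ and of each $e_i-e_i^0$ are constant on an orthant. Hence so are the argument of $-\mathrm if$, the indicators in the positive parts, and the indicator of the cube. Each resulting term has the form
$$\int_{[0,\infty)^d}\Psi(u,z)\prod_{l=1}^d u_l^{\beta_l-N_lz}\,du .$$
Here $0\le N_l\le N$ is an integer, $\beta_l\ge0$ belongs to $\Lambda(e^0)$, and $\Psi$ is $C^r$ and compactly supported in $u$, and entire in $z$.

Integrate by parts $m$ times in each $u_l$. This continues the term to $\operatorname{Re}z<T$. Its poles can only be of the form $(\beta_l+j)/N_l$, with $N_l\ge1$ and $j$ a positive integer. These numbers lie in $\Lambda(e^0)$.

Finitely many of these neighborhoods cover the part of $\operatorname{supp}\rho$ in the cube. A partition of unity proves the claim on $\operatorname{Re}z<T$, and $T$ is arbitrary. ∎

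### B.2 Lemma 2 (Regular Faces)

Fix an integer $m\ge1$ and an integer $L>t+2m$, and put $r=L+m$. Use the coordinates $u_j=\sigma_j(e_j-s_j)$ for $j\in J$. Let $\rho$ be a smooth function of $u$ that equals $1$ near $u=0$.

By compactness, we can make its support so small that two things hold on the support of $\rho\,\chi(F)$. First, (1) holds with $C^r$ coefficients for each $j\in J$. Second, this support lies in a product neighborhood on which the $|\partial_jf|$, $j\in J$, are bounded below and $f$ vanishes at $u=0$.

Every point of $\operatorname{supp}(1-\rho)$ has $e_j\ne s_j$ for some $j\in J$. By Lemma 1 and non-resonance, $\zeta_{1-\rho}$ has no pole that carries $s_J$. It remains to study $\zeta_\rho$. In the case of an edge, we fix $e_i$ and integrate over it at the end. All the bounds below are uniform in $e_i$.

Expand $\prod_{j\in J}p_j$ using (1). A term that contains a regular part $b_j$ is $O(\lambda^{-r})$, by $r$ integrations by parts in $u_j$. Its contribution to $\zeta_\rho$ is holomorphic on $\operatorname{Re}z<t+m$. The remaining term is
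$$I(\lambda)=\int_{u\ge0}e^{\mathrm i\lambda f(u)}a(u)\prod_{j\in J}u_j^{\alpha_j-1}du,$$
where $a\in C^r$ has small support and $a(0)=\chi(F)\prod_jA_j$.

Substitute $u=\varepsilon v$ with $\varepsilon=1/\lambda$. Then $I(\lambda)=\varepsilon^tQ(\varepsilon)$, where
$$Q(\varepsilon)=\int_{v\ge0}e^{\mathrm i\phi(\varepsilon,v)}a(\varepsilon v)\prod_jv_j^{\alpha_j-1}dv,\qquad\phi(\varepsilon,v)=\int_0^1v\cdot\nabla f(w\varepsilon v)\,dw .$$

We claim that $Q$ extends to a $C^m$ function on $[0,1]$. Take a dyadic partition of unity on the orthant. It has one compactly supported piece, and pieces $(k,j)$ supported where $|v|\asymp v_j\asymp2^k$, whose derivatives of order $h$ are $O(2^{-kh})$. Each piece contributes a $C^m$ function of $\varepsilon\in[0,1]$.

On the piece $(k,j)$, the factor $a(\varepsilon v)$ vanishes unless $\varepsilon=O(2^{-k})$. We then have three estimates.

- Each derivative in $\varepsilon$ costs at most a factor $O(2^{2k})$. It only introduces polynomials in $v$ times derivatives of $a$ or $f$, evaluated at $\varepsilon v$ or $w\varepsilon v$.
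- The derivative $\partial_{v_j}\phi=(\partial_{u_j}f)(\varepsilon v)$ is bounded away from zero. Each integration by parts in $v_j$ therefore gains a factor $O(2^{-k})$, with no boundary term.
- The weighted volume of the piece is $O(2^{kt})$.

After $L$ integrations by parts, the $C^m$ norm of the contribution is $O(2^{k(t+2m-L)})$. This is summable in $k$, which proves the claim.

At $\varepsilon=0$, the same bounds hold uniformly in $\delta>0$ after inserting the factor $e^{-\delta\sum_j v_j}$. With $c_j=\sigma_j\partial_jf$ evaluated at $u=0$, this gives
$$Q(0)=\lim_{\delta\downarrow0}a(0)\prod_j\int_0^\infty e^{(\mathrm ic_j-\delta)v}v^{\alpha_j-1}dv=a(0)\prod_j\Gamma(\alpha_j)(-\mathrm ic_j)^{-\alpha_j}.$$

Write $Q(\varepsilon)=\sum_{h<m}Q_h\varepsilon^h+O(\varepsilon^m)$. Up to a function that is holomorphic on $\operatorname{Re}z<t+m$,
$$\zeta_\rho(z)=\sum_{h<m}\frac{\int_S Q_h\,d\mu}{t+h-z}.$$
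The number $t$ carries $s_J$, so $\zeta_{1-\rho}$ is regular at $t$, and (2) follows. Since $m$ is arbitrary, so does the statement on the poles. ∎

### B.3 Lemma 3 (Grid Counting)

Decompose the total space of the family into $N$ cells. A member with empty interior is a union of at most $N$ cells with empty interior. In each of them, one coordinate is determined by the others, so the cell contains at most $K^{d-1}$ points of the grid.

A uniformly random $K_1$-subgrid contains on average at most $NK^{d-1}(K_1/K)^d=NK_1^d/K<1$ points of the member. Some subgrid therefore contains none. ∎

### B.4 Lemma 4 (Knot Matching)

We work in the rational vector space $\mathbb R/\mathbb Q$. Let $W_j$ be the span of the exponents of $p_j'$. By non-resonance, these exponents form a basis of $W_j$, and the sum of the $W_j$ is direct.

For $s\in G$, a vertex probe shows that $t(s)$ is a pole. Lemma 1, applied to the second model, gives
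$$t(s)=\sum_{j=1}^{d'}t_j(s),\qquad t_j(s)\in W_j,$$
where each $t_j(s)$ is a multiple, possibly zero, of a single basis vector. The function $t$ is a sum of functions of the individual coordinates $s_i$. By linearity of the projections, each $t_j$ has the same additive form.

*Claim.* If $t_j$ varies with two different coordinates, its values span a space of dimension at most $4$.

Suppose that changing $s_i$ from $a$ to $\tilde a$ changes $t_j$ by $\delta\ne0$. By additivity, $\delta$ does not depend on the other coordinates. It involves at most two basis vectors. On the slice $s_i=a$, the value $t_j(s)$ lies in the span of these vectors, since otherwise $t_j(s)+\delta$ would involve at least two basis vectors.

A second coordinate gives a second slice on which the values lie in a space of dimension at most $2$. By additivity, every value of $t_j$ is the sum of a value on each slice, minus a value on their intersection. This proves the claim.

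Say that $j$ is *attached* to $i$ if $t_j$ is a non-constant function of $s_i$ alone. Fix $i$ and $a_0\in G_i$. The $K-1$ differences $\alpha_i(a)-\alpha_i(a_0)$, for $a\in G_i\setminus\{a_0\}$, are linearly independent. Each is a difference of two values of $t$ at points that differ only in coordinate $i$.

If no $j$ were attached to $i$, the claim would place all these differences in a space of dimension at most $4d'<K-1$. So some $j$ is attached to every $i$. No $j$ is attached to two indices, and hence $d\le d'$.

Now let $d=d'$. After a permutation, $t_i$ is a function of $s_i$ alone for each $i$. Therefore
$$t_i(a)-t_i(a_0)=\alpha_i(a)-\alpha_i(a_0),$$
and the vectors $t_i(a)$ span a space of dimension at least $K-1$. Choose $K-1$ linearly independent ones, indexed by $G_i^*$. They are nonzero multiples of the exponents of distinct knots $\pi_i(a)$ of $p_i'$. Thus $t(s)$ carries $\pi(s)$ for every $s\in\prod_i G_i^*$.

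Finally, use the vertex probe at $s$ in direction $\theta_h$. By Lemma 1, some point $e'$ satisfies $\theta_h\cdot F'(e')=\theta_h\cdot F(s)$ and $t(s)\in\Lambda'(e')$. The second condition forces $e'=\pi(s)$. This holds for every $h$, so $F'(\pi(s))=F(s)$. ∎

### B.5 Theorem 1 (Local Identifiability)

All the constants below depend only on $\mathfrak F$. Since $F$ depends on every coordinate, there is a basis $\theta_1,\dots,\theta_n$ such that no $\theta_h\cdot\partial_iF$ vanishes identically. The union of their zero sets has empty interior and belongs to a definable family.

Let $K_1$ be a constant to be chosen, at least $4d'+2$ for every dimension $d'$ in $\mathfrak F$. If $K_0$ is large enough, Lemma 3 gives a $K_1$-grid of vertices that avoids these zero sets. Lemma 4 yields $d\le d'$. If both models are rich, we also get $d'\le d$.

Suppose $d=d'$, take $G_i^*$ and $\pi_i$ from Lemma 4, and fix $s^0\in\prod_iG_i^*$. Define
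$$Z_i=\big\{(a,a')\in[0,1]^2:\ \theta_1\cdot F(a,s^0_{-i})=\theta_1\cdot F'(a',\pi(s^0)_{-i})\big\}.$$
This set contains the $K_1-1$ points $(a,\pi_i(a))$ with $a\in G_i^*$. It has empty interior, because $\theta_1\cdot F(\cdot,s^0_{-i})$ is analytic and non-constant. The sets $Z_i$ belong to a definable family, so each is a union of at most $N$ analytic cells, which again range over a definable family.

One cell contains at least $K_2=\lfloor(K_1-1)/N\rfloor$ of these points. If $K_2\ge2$, this cell is the graph of an analytic function $\varphi_i$ on an open interval $B_i$. We obtain a $K_2$-grid $G^{**}\subset\prod_i B_i$ on which $\varphi=\pi$. On this grid, $F-F'\circ\varphi$ vanishes.

The zero sets of the functions $F-F'\circ\varphi$ form a definable family. For large $K_2$, Lemma 3 shows that our zero set has interior points. By analyticity, (3) holds on the whole box. We choose $K_2$, then $K_1$, then $K_0$ large enough for these steps.

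Each $\varphi_i$ is non-constant because $\pi_i$ is injective, so $\varphi$ is a diffeomorphism on a smaller box. Differentiating (3) there and using analyticity gives the last statement. ∎

### B.6 Theorem 2 (Global Identifiability)

**Choice of a vertex.** We keep the grid $G^{**}$. Its image under $\pi$ is also a $K_2$-grid. We look for $s\in G^{**}$ such that:

- the vectors $v_i=\partial_iF(s)$ are pairwise linearly independent;
- $F$ embeds every edge through $s$;
- $F'$ embeds every edge through $s'=\pi(s)=\varphi(s)$.

Each condition fails on a null set from a definable family. By Lemma 3, such an $s$ exists once $K_2$ is large. By (3), each $v_i$ is a nonzero multiple of $\partial_iF'(s')$. Write $\alpha_i$ and $\alpha_i'$ for the exponents at $s$ and $s'$, and $t$ and $t'$ for their sums.

**The exponents agree.** Let $\theta\cdot v_i\ne0$ for all $i$. Since $F(s)=F'(s')$, the vertex probe in direction $\theta$ is the same for both models, and both $t$ and $t'$ are poles.

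By Lemma 4, $t$ carries $s'$. Lemma 2 for the second model shows that $t-t'$ is a non-negative integer. Then $t'$ carries $s$, and Lemma 2 for the first model shows that $t'-t$ is a non-negative integer. Hence $t=t'$.

Now compare the moduli of the two expressions (2). The product
$$\prod_i|\theta\cdot v_i|^{\alpha_i'-\alpha_i}$$
is a positive constant, independent of $\theta$. Let $\theta$ tend to a vector that is orthogonal to $v_i$ and to no other $v_j$. This gives $\alpha_i=\alpha_i'$.

**The edges agree.** Fix $i$ and let $J$ contain the other indices. Let $C$ and $C'$ be the images of the edges in direction $i$ through $s$ and $s'$.

Suppose $C\not\subseteq C'$. Then $C\setminus C'$ contains an arc, so there is an edge probe for the first model whose support misses $C'$. For this probe, $\sum_{j\in J}\alpha_j=\sum_{j\in J}\alpha_j'$ is a pole, and it carries $s_J'$. Lemma 1 for the second model gives a point $e'$ with $e_J'=s_J'$ and $F'(e')\in\operatorname{supp}\chi$. But $F'(e')\in C'$, which is a contradiction. The same argument applies with the models exchanged, so $C=C'$.

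Both edges are analytic embeddings onto this arc. Composing one with the inverse of the other gives an analytic diffeomorphism of $[0,1]$. By (3) and injectivity, it agrees with $\varphi_i$ on $B_i$. We extend every $\varphi_i$ in this way. By analyticity, (3) then holds on the cube.

**The densities agree.** Let $\tilde p_i=(p_i'\circ\varphi_i)\,|d\varphi_i/du|$. A change of variable by an analytic diffeomorphism preserves the form (1) and the exponents. So $(F,\tilde p)$ is a non-resonant model with the same law as $(F,p)$. It has the vertex $s$, with the exponents $\alpha_j$ and some amplitudes $\tilde A_j\ne0$.

Apply the same edge probe to both models, at a point $F(u_0,s_J)$. Both integrands in (2) have constant argument. Taking moduli gives
$$\prod_{j\in J}|A_j|\int\chi(F)\,w\,p_i\,du=\prod_{j\in J}|\tilde A_j|\int\chi(F)\,w\,\tilde p_i\,du,\qquad w=\prod_{j\in J}|\partial_jf|^{-\alpha_j}.$$
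Shrink the support of $\chi$ to the point. Then
$$p_i(u_0)\prod_{j\in J}|A_j|=\tilde p_i(u_0)\prod_{j\in J}|\tilde A_j|$$
for all but finitely many $u_0$. The two probability densities are proportional, and hence equal. ∎

### B.7 Theorem 3 (Arbitrary Competitors)

Let $W'\subset\mathbb R/\mathbb Q$ be the span of the exponents of $(F',p')$. By Lemma 1, which does not require non-resonance, $W'$ contains every pole of every probe. Vertex probes for the first model show that $t(s)\in W'$ for every vertex $s$.

By Lemma 3, there is a vertex $s^0$ at which the $\partial_iF$ are pairwise independent and whose edges are all embedded. Edge probes show that $t(s^0)-\alpha_i(s_i^0)\in W'$ for every $i$. Thus $\alpha_i(s_i^0)\in W'$. Changing one coordinate of $s^0$ at a time shows that $W'$ contains every exponent of $(F,p)$.

Hence $\dim W'\ge M$. The second model has at most $M$ knots, so its exponents are independent in $\mathbb R/\mathbb Q$. The last statement now follows from Theorems 1 and 2. ∎

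### B.8 Corollary 1 (Ancestral Relations)

For $j\in O$, let $D_j$ be the set of noise terms on which $F_j$ depends. By Theorem 1, a single bijection of the noise terms matches all the sets $D_j$ of the two SCMs. Since paths do not cancel, $D_j$ indexes the ancestors of $X_j$. The bijection therefore preserves observed descendants. For $i,j\in O$, the variable $X_i$ is an ancestor of $X_j$ exactly when $D_i\subseteq D_j$. ∎

### B.9 Corollary 2 (Counterfactuals)

Take a competing SCM. By Theorem 2, we can reorder and reparametrize its noise terms so that it has the same $F$ and $p$ as the given SCM.

For $j\in O$, let $E_{l(j)}$ be the noise term that enters the competitor's equation for $X_j$. By Corollary 1, the variables $X_{l(j)}$ and $X_j$ have the same observed descendants in the given SCM. By acyclicity, either $l(j)=j$ or $X_{l(j)}$ is hidden. So there are at most $\prod_j(1+m_j)$ possible maps $l$.

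We show that $l$ determines the counterfactual law. For $V\subseteq O$, the competitor's response $R_V(x,e)$ is analytic and does not depend on $e_{l(V)}$. Setting variables to the values that they already have changes nothing, so
$$R_V\big(F_V(e),e_{-l(V)}\big)=F(e).$$
In the competitor's causal order, the matrix $\partial F_V/\partial e_{l(V)}$ is triangular with nonzero diagonal. The displayed identity therefore fixes $R_V$ on a set with interior points. By analyticity, it fixes $R_V$ everywhere.

Thus $F$ and $l$ determine all the responses, and $p$ determines their joint law. ∎

### B.10 Theorem 4 (Unpaired Abstraction)

Fix $j$, and put $h=\tau_j\circ F$ and $h'=\tau_j'\circ F$. If either function is constant, equality of the laws and full support of the noise give $h=h'$.

Otherwise, let $D$ and $D'$ be the sets of coordinates on which they depend. Deleting unused coordinates preserves tameness, and gives models $(h,p_D)$ and $(h',p_{D'})$ with the same law.

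By Lemma 3, there is a large grid of vertices in $[0,1]^D$ on which no partial derivative of $h$ vanishes. For $s$ in this grid, $t(s)$ is a pole for the probe $g(y)=y-h(s)$. Lemma 1 gives a point $e\in[0,1]^{D'}$ with $h'(e)=h(s)$ and $t(s)\in\Lambda(e)$.

All the exponents of $p$ are independent, so $D\subseteq D'$ and $e_D=s$. By symmetry, $D=D'$. Hence $h=h'$ on the grid, and Lemma 3 and analyticity give $h=h'$ everywhere.

For an analytic SCM, the matrix $\partial F/\partial e_O$ is triangular with nonzero diagonal. The image of $F$ then has interior points, and so $\tau=\tau'$. ∎

### B.11 Corollary 3 (Abstract Order and Block Sizes)

Delete the noise terms on which $\tau\circ F$ does not depend, and let $D_j$ be the set of those on which $Y_j$ depends. By Theorem 1, the law of $Y$ determines the sets $D_j$ up to a common relabeling.

The blocks are non-empty and disjoint, so $Y_i$ is an ancestor of $Y_j$ exactly when $D_i\subseteq D_j$. By acyclicity,
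$$\Pi(Y_j)=D_j\setminus\bigcup_{i:\,D_i\subsetneq D_j}D_i .$$
Both the ancestral relations and the block sizes are invariant under relabeling. ∎
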